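# Asynchronous Convex Optimization over Random Networks: Error Bounds Uniform in the Objective

Claude

*Autonomous unpublished manuscript*

***Abstract*—Touri, Nedić and Ram bounded the limiting error of a constant-stepsize subgradient method for $m$ agents whose random weight matrices are doubly stochastic only in expectation. Their bounds concern a problem chosen independently of the communication schedule. We ask how well one random schedule serves all Lipschitz convex problems at once, assuming exact subgradients and a constraint set of bounded diameter. For every network in their model, with stepsizes inversely proportional to the update probabilities, the limiting worst-case error of the averaged iterates almost surely obeys a bound no worse in order than theirs. However, this limit can take exponentially long to set in. For broadcast gossip on the complete graph with stepsize $\alpha=O(1/m)$, the limiting error is $O(\alpha m)$. Yet at any given time $m\le t\le e^{cm}$, with high probability some problem has error of order at least $\alpha m\sqrt{m/\ln t}$. After the usual transient, the worst-case error is with high probability $O(\alpha m^{3/2}\ln^2 t)$, so the exponent $3/2$ is sharp on polynomial horizons.**

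***Index Terms*—convex optimization, asynchronous algorithms, random networks, broadcast gossip, lower bounds.**

## I. Introduction

Distributed subgradient methods minimize a sum of privately known convex functions by alternating local averaging with local subgradient steps. The classical analysis [13] requires doubly stochastic averaging matrices and works path by path. Touri, Nedić and Ram [16] required double stochasticity only in expectation, which admits one-way protocols such as broadcast gossip [2]. They bounded the limiting expected error under constant stepsizes.

This relaxation changes the order of the quantifiers. The problem must be fixed first, and the communication schedule must be drawn independently of it. A schedule that is generated once and then published or reused calls for a guarantee covering every problem.

In this paper, we study how far the bound of [16] for convex functions extends in this direction. Fix a realization of the schedule. Let $\mathcal E_t$ be the largest error of an agent's time-averaged iterate at time $t$, over all problems with exact subgradients bounded by $C$ and a constraint set of diameter at most $R$. We obtain three results.

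First, for every network in the model of [16], with stepsizes inversely proportional to the update probabilities, $\limsup_t\mathcal E_t$ is almost surely at most of the order of the stepsizes (Proposition 1). For broadcast gossip on the complete graph with mixing weight $1/2$ and stepsize $\alpha$, this gives
$$\limsup_{t\to\infty}\mathcal E_t\le 14\,\alpha C^2m .$$

Second, on that broadcast network the limit is misleading for an exponentially long time. If $\alpha Cm\le R$ and $m\le t\le e^{cm}$, then with probability at least $1-1/t$,
$$\mathcal E_t\ge c\,\alpha C^2m\sqrt{m/\ln t}$$
(Proposition 2). In contrast, each fixed problem has expected error $O(\alpha C^2m)$ as soon as $t\ge(R/\alpha C)^2$.

Third, on the same network and for $t\ge\max\{m,(R/\alpha C)^2\}$, we have $\mathcal E_t=O(\alpha C^2m^{3/2}\ln^2t)$ with probability at least $1-1/t$ (Proposition 3).

The closest work is [16], its broadcast counterpart [12], and the extension to dependent networks in [1]. These analyses condition on the past, so they do not apply when the objective depends on future communications. Duchi, Agarwal and Wainwright [6] obtained a network factor logarithmic in $m$, as in our Proposition 1, but their random matrices are doubly stochastic almost surely. Liang, Song and Yuan [10] handle deterministic row-stochastic schedules by changing the algorithm. We know of no earlier bounds on $\mathcal E_t$ for the method of [16].

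On the side of technique, steering a subgradient method by a maximum of affine functions is an established device [7]. Livni [11] used oracles that know the sample in advance. Koren, Livni, Mansour and Sherman [9] found an error term $\alpha\sqrt m$ for sampling $m$ fixed functions without replacement. Here the sampling is independent, and the error is sustained for exponentially many passes. Our upper bounds borrow absolute probability processes [15], the Poisson equation method [4], and the one-step stability inequality of [3]. The main new ingredient in them is Theorem 1, which says that in the long run convexity prevents the iterates from anticipating the schedule.

Section II gives the model, and Section III collects preliminary facts. Section IV proves the anticipation estimate. Section V contains the error estimates, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[x]_i$ for a coordinate, $e_i$ for a coordinate vector, $\mathbb 1$ for the all-ones vector, and $\Pi_X$ for projection onto $X$. For a stochastic matrix $W$, the largest $\ell_1$ distance between two of its rows is $\delta(W)$. Expectation over the schedule is denoted by $\mathsf E$. The letters $c$ and $K$ denote positive absolute constants, and $K$ may change between occurrences.

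## II. Problem, algorithm and assumptions

There are $m\ge2$ agents, who seek to solve
$$\text{minimize } f(x)=\sum_{i=1}^mf_i(x)\quad\text{over }x\in X\subset\mathbb R^n.\tag{1}$$
We denote a minimizer by $x^*$ and the optimal value by $f^*$.

### A. Algorithm and Uniform Error

A *schedule* is a sequence $\{W_k\}$ of stochastic matrices. Put $\chi_{i,k}=1$ if row $i$ of $W_k$ has a positive off-diagonal entry, and $\chi_{i,k}=0$ otherwise. With exact subgradients, the method of [16] is
$$v_{i,k}=\sum_j[W_k]_{ij}x_{j,k-1},\tag{2}$$
$$x_{i,k}=\Pi_X[v_{i,k}-\alpha_i\chi_{i,k}g_{i,k}],\qquad g_{i,k}\in\partial f_i(v_{i,k}).\tag{3}$$

A *run* on a given schedule consists of a problem in any dimension satisfying Assumption 1 below, initial points in $X$, and a choice of the subgradients in (3). With $z_{i,t}=\frac1t\sum_{k=0}^{t-1}x_{i,k}$, define
$$\mathcal E_t=\sup_{\text{runs}}\ \max_i\,\big(f(z_{i,t})-f^*\big).\tag{4}$$

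The *broadcast network* is
$$W_k=\tfrac12\big(\mathrm{Id}+\mathbb 1e_{I_k}^T\big),\qquad \alpha_i=\alpha,\tag{5}$$
where the speakers $I_k$ are independent and uniform on $\{1,\dots,m\}$. Every agent except the speaker updates.

### B. Assumptions

*Assumption 1:* The set $X$ is closed and convex, with diameter at most $R$. Each $f_i$ is convex on a neighborhood of $X$, and its subgradients on $X$ have norm at most $C$.

*Assumption 2:* The $W_k$ are i.i.d. stochastic matrices with positive diagonals. Their mean $\bar W$ is doubly stochastic, and its off-diagonal support is a connected undirected graph.

*Assumption 3:* With $\gamma_i=\mathsf E[\chi_{i,k}]$, the products $\alpha_i\gamma_i$ have a common value $\eta$.

We extend $\{W_k\}$ to an i.i.d. sequence indexed by $\mathbb Z$. Let $D_k=W_k-\frac1m\mathbb 1\mathbb 1^TW_k$. By Theorem 1 of [16], there is $\lambda<1$ with $\mathsf E\|D_kz\|^2\le\lambda\|z\|^2$ for all $z$.

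Let $\bar\alpha=\frac1m\sum_i\alpha_i$, and let $N$ be the largest number of simultaneous updates. For a problem independent of the schedule, Proposition 3 of [16] reads
$$\limsup_{t\to\infty}\mathsf E[f(z_{i,t})]-f^*\le\frac{m\bar\alpha C^2}{2}+\Big(\frac{\alpha_{\max}}\eta+m\Big)\frac{\alpha_{\max}C^2\sqrt{mN}}{1-\sqrt\lambda}.\tag{6}$$
The broadcast network satisfies Assumptions 2–3 with $\lambda=1/4$ and $N=m-1$, so there (6) is of order $\alpha C^2m^2$.

## III. Preliminaries

Put $d_{i,k}=v_{i,k}-x_{i,k}$. Since projection is nonexpansive, $\|d_{i,k}\|\le\alpha_i\chi_{i,k}C$, and for every $y\in X$,
$$\|x_{i,k}-y\|^2\le\|v_{i,k}-y\|^2-2\alpha_i\chi_{i,k}\big(f_i(v_{i,k})-f_i(y)\big)+\alpha_i^2\chi_{i,k}C^2.\tag{7}$$

Let $\Phi(k,l)=W_k\cdots W_{l+1}$, with $\Phi(k,k)=\mathrm{Id}$, and set
$$\tau=\sum_{s\ge0}\mathsf E\,\delta(\Phi(s,0)).$$
Throughout, $o(1)$ denotes a term that, for almost every schedule, tends to zero *uniformly over runs* as $t\to\infty$.

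*Lemma 1:* Let Assumptions 1–3 hold.

(a) We have $\tau\le2(2+\ln m)/(1-\sqrt\lambda)$.

(b) Almost surely, the rows of $\Phi(s,k)$ converge as $s\to\infty$ to a common probability vector $\pi_k^T$. It is a function of $W_{k+1},W_{k+2},\dots$, and it satisfies $\pi_{k-1}^T=\pi_k^TW_k$ and $\mathsf E\pi_k=\mathbb 1/m$.

(c) With $\bar x_k=\sum_j[\pi_k]_jx_{j,k}$, we have for every $i$,
$$\Big\|z_{i,t}-\frac1t\sum_{k=0}^{t-1}\bar x_k\Big\|\le\eta\tau C+o(1).$$

*Proof:* Subtracting the mean row from each row of $\Phi(s,0)$ gives $D_s\cdots D_1$, whose expected squared Frobenius norm is at most $m\lambda^s$. Hence $\mathsf E\,\delta(\Phi(s,0))\le2\min\{1,m\lambda^{s/2}\}$. Summing over $s$ gives (a).

The convex hulls of the rows of $\Phi(s,k)$ are nested in $s$, and by (a) they shrink to a point almost surely. This defines $\pi_k$ and gives the recursion. By independence, $\mathsf E\pi_k$ is stationary for $\bar W$, so it is uniform.

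For (c), unrolling (2)–(3) gives
$$\|x_{i,k}-\bar x_k\|\le R\,\delta(\Phi(k,0))+C\sum_{l\le k}\sum_j\big|[\Phi(k,l)]_{ij}-[\pi_l]_j\big|\,\alpha_j\chi_{j,l}.$$
Neither term depends on the run, and the first tends to zero. The second is a stationary ergodic sequence. Its mean is at most $\eta\tau C$, because $\chi_{j,l}$ is independent of $(\Phi(k,l),\pi_l)$. The ergodic theorem completes the proof. ■

The next lemma is the benchmark for our lower bound.

*Lemma 2:* On the broadcast network, $\tau=4$, $\pi_k=\sum_{s\ge1}2^{-s}e_{I_{k+s}}$, and every run satisfies
$$\max_{i,j}\|x_{i,k}-x_{j,k}\|\le r_k:=4\alpha C+2^{-k}R.\tag{8}$$
If the problem, the initial points and the subgradient rule are independent of the schedule, then for every $j$,
$$\mathsf E[f(z_{j,t})]-f^*\le Km\Big(\frac{R^2}{\alpha t}+\alpha C^2\Big).\tag{9}$$

*Proof:* Each averaging step halves all differences between agents, and $\pi_{k-1}=(\pi_k+e_{I_k})/2$. This gives the first three claims.

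For (9), take $y=x^*$ in (7) and replace $f_i(v_{i,k})$ by $f_i(x_{j,k-1})$, at a cost of at most $Cr_{k-1}$. Let $S_k=\sum_i\mathsf E\|x_{i,k}-x^*\|^2$. By independence and the double stochasticity of $\bar W$,
$$S_k\le S_{k-1}-2\alpha(1-1/m)\,\mathsf E[f(x_{j,k-1})-f^*]+m\alpha^2C^2+2m\alpha Cr_{k-1}.$$
Now sum over $k$ and use the convexity of $f$. ■

We will also rescale. If functions $f_i$ produce iterates $x_{i,k}$ with stepsize $1$, then the functions $(\kappa^2/\alpha)f_i(\cdot/\kappa)$ produce $\kappa x_{i,k}$ with stepsize $\alpha$.

Besides the Chernoff–Hoeffding bounds, we use three known inequalities.

- **Bounded differences** [5]. Suppose that changing the $l$th of several independent variables changes $F$ by at most $c_l$. Then $\mathsf Ee^{s(F-\mathsf EF)}\le e^{s^2\sum c_l^2/8}$, and $\Pr(|F-\mathsf EF|>x)\le2e^{-2x^2/\sum c_l^2}$.
- **Norm of a subgaussian vector** [8]. If $Z\in\mathbb R^d$ satisfies $\mathsf Ee^{u^TZ}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, then $\Pr(\|Z\|^2>\sigma^2(2d+3x))\le e^{-x}$.
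- **The $\pi/2$ theorem** [14]. If $Q$ is positive semidefinite and $\|g_i\|\le1$ for all $i$, then $\sum_{i,j}Q_{ij}g_i^Tg_j\le\frac\pi2\max_{\epsilon\in\{\pm1\}^m}\epsilon^TQ\epsilon$.

## IV. Anticipation Estimate

Let Assumptions 1–3 hold, and fix a schedule and a run. Sample a time $T$ uniformly from $\{1,\dots,t\}$, then an agent $A$ from $\pi_T$, and then an agent $S$ from row $A$ of $W_T$. Write $\mathbb E_t$ for expectation over this sampling alone, and put
$$x^-=x_{S,T-1},\qquad v=v_{A,T},\qquad x^+=x_{A,T},\qquad a=\alpha_A\chi_{A,T}.$$

The sampling has three properties. First, by (2),
$$\mathbb E_t[x^-\mid T,A]=v.\tag{10}$$

Second, given $T$, the agent $S$ has law $\pi_{T-1}$. So the laws of $(T-1,S)$ and $(T,A)$ are within $1/t$ in total variation. We call this the *shift property*.

Third, by Lemma 1(b) and the ergodic theorem, the $\mathbb E_t$-mean of any fixed bounded function of $(A,S,W_T,\dots,W_{T-L})$ converges almost surely. In the limit law, whose expectation we denote by $\mathbb E_\infty$, the matrices are i.i.d., $A$ is uniform and independent of them, and $S$ is drawn from row $A$ of $W_T$. In particular, $S$ is uniform. Set
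$$\beta^2=C^2\,\mathbb E_\infty[a^2]=\eta\bar\alpha C^2.$$

*Theorem 1:* Let Assumptions 1–3 hold. Let $p\in X$, and let $M$ be an $\mathbb R^n$-valued function of $(A,S,\chi_{A,T})$ with $\mathbb E_\infty[M\mid S]=0$. Both may depend on the run and on $t$, provided that $\|M\|$ is bounded by a constant that does not. Then
$$\big|\mathbb E_t[M^T(x^--p)]\big|\le\beta\sqrt{\mathbb E_\infty\|M\|^2}+o(1).$$

*Proof:* Fix an integer $L\ge1$. Partition the stochastic matrices into finitely many Borel cells. We require that matrices in one cell have the same updating agents, and that their corresponding rows are within $1/L$ in $\ell_1$. Let $\omega_k$ be the cell of $W_k$, and let $H_r=(\omega_{T-r},\dots,\omega_{T-1})$.

For an $X$-valued variable $Y$, define
$$\mathcal V(Y\mid Z)=\mathbb E_t\big\|Y-\mathbb E_t[Y\mid Z]\big\|^2 .$$
This is the least mean squared error of an $X$-valued predictor of $Y$ based on $Z$. Put $\rho_r=\mathcal V(x^-\mid H_r,S)\in[0,R^2]$. We compare $\rho_{r+1}$ with $\rho_r$ in four steps.

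By the shift property,
$$\rho_{r+1}\le\mathcal V(x^+\mid H_r,\omega_T,A)+R^2/t.$$

The conditioning on the right determines $f_A$ and $a$. Take two conditionally independent samples, with subgradients $g$ and $\tilde g$. Monotonicity of $\partial f_A$ gives $\|x^+-\tilde x^+\|^2\le\|v-\tilde v\|^2+a^2\|g-\tilde g\|^2$. Taking expectations and halving, we get
$$\mathcal V(x^+\mid H_r,\omega_T,A)\le\mathcal V(v\mid H_r,\omega_T,A)+C^2\,\mathbb E_t[a^2].$$

Next, let $\psi(H_r,\omega_T,A,S)$ be the best $X$-valued predictor of $x^-$. By (10) and Jensen's inequality, $\sum_j[W_T]_{Aj}\psi(H_r,\omega_T,A,j)$ predicts $v$ at least as well. Replacing $W_T$ by a fixed representative of its cell moves this point by at most $R/L$. Thus
$$\mathcal V(v\mid H_r,\omega_T,A)\le\mathcal V(x^-\mid H_r,\omega_T,A,S)+2R^2/L.$$

Finally, by orthogonality, the last variance equals $\rho_r-\mathbb E_t\|\Delta_r\|^2$, where
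$$\Delta_r=\mathbb E_t[x^-\mid H_r,\omega_T,A,S]-\mathbb E_t[x^-\mid H_r,S].$$

Combining the four steps gives
$$\mathbb E_t\|\Delta_r\|^2\le\rho_r-\rho_{r+1}+\beta^2+2R^2/L+o(1).$$
Summing over $0\le r<L$, we find an $r<L$ with
$$\mathbb E_t\|\Delta_r\|^2\le\beta^2+3R^2/L+o(1).\tag{11}$$

For this $r$, write
$$\mathbb E_t[M^T(x^--p)]=\mathbb E_t[M^T\Delta_r]+\mathbb E_t\big[M^T(\mathbb E_t[x^-\mid H_r,S]-p)\big].$$
The last integrand is a uniformly bounded function of $(H_L,\omega_T,A,S)$. This variable takes finitely many values, and its law does not depend on the run. Under the limit law the integrand has mean zero, since $\mathbb E_\infty[M\mid H_r,S]=0$. Hence the last term is $o(1)$.

We bound the first term by Cauchy–Schwarz and (11), and then let $L\to\infty$. Only countably many null sets of schedules have been discarded. ■

## V. Error Estimates

### A. Estimate for the Limiting Error

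*Proposition 1:* Under Assumptions 1–3, almost surely
$$\limsup_{t\to\infty}\mathcal E_t\le mC^2\Big(\frac32\bar\alpha+3\eta\tau\Big).$$

*Proof:* Fix a run, and let $p=\mathbb E_t[v]=\frac1t\sum_{k=0}^{t-1}\bar x_k$. By (10) and the shift property,
$$\mathbb E_t\|v-x^*\|^2\le\mathbb E_t\|x^--x^*\|^2\le\mathbb E_t\|x^+-x^*\|^2+R^2/t.$$
So (7) gives $\mathbb E_t[a(f_A(v)-f_A(x^*))]\le\beta^2/2+o(1)$.

Choose $g_i\in\partial f_i(p)$, let $\bar g$ be their mean, and put $\zeta=ag_A-\eta\bar g$. The subgradient inequality at $p$ and the identity $\mathbb E_t[v-p]=0$ yield
$$\frac\eta m\big(f(p)-f^*\big)\le\frac{\beta^2}2-\mathbb E_t[\zeta^T(v-p)]+o(1).\tag{12}$$

Define the stochastic matrix $\tilde W$ by $\tilde W_{ij}=\mathsf E[\chi_{i,1}[W_1]_{ij}]/\gamma_i$, and set
$$u_j=\eta\sum_{s\ge0}\sum_i\Big([\tilde W\bar W^s]_{ij}-\frac1m\Big)g_i.$$
Each row of $\tilde W\bar W^s$ lies in the convex hull of the rows of $\bar W^s$, and so does the uniform row. Also, $\delta(\bar W^s)\le\mathsf E\,\delta(\Phi(s,0))$. Therefore the series converges, and
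$$\frac1m\sum_j\|u_j\|\le\eta\tau C,\qquad\sum_ju_j=0.$$

By construction, $u_j=\mathbb E_\infty[\zeta+u_A\mid S=j]$. Thus $M=\zeta+u_A-u_S$ satisfies the hypotheses of Theorem 1. Since $A$ and $S$ are both uniform in the limit,
$$\mathbb E_\infty\|M\|^2=\mathbb E_\infty\|\zeta+u_A\|^2-\mathbb E_\infty\|u_S\|^2=\mathbb E_\infty\|\zeta\|^2+2\eta\,\mathbb E_\infty[g_A^Tu_A]\le\beta^2+2\eta^2\tau C^2.$$

The vector $\zeta+u_A=M+u_S$ is a function of $(T,A)$. Using (10) and then the shift property, we obtain
$$\mathbb E_t[\zeta^T(v-p)]=\mathbb E_t[M^T(x^--p)]+\mathbb E_t[u_A^T(x^+-v)]+o(1).$$
By Theorem 1 and $\|x^+-v\|\le aC$, the absolute value of this expression is at most
$$\beta\sqrt{\beta^2+2\eta^2\tau C^2}+\eta^2\tau C^2+o(1)\le\beta^2+2\eta^2\tau C^2+o(1).$$
Hence (12) gives $f(p)-f^*\le mC^2(\frac32\bar\alpha+2\eta\tau)+o(1)$. By Lemma 1(c), passing from $p$ to $z_{i,t}$ costs at most $m\eta\tau C^2+o(1)$. ■

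By Lemma 1(a), the network term has $\eta\ln m$ where (6) has $\alpha_{\max}\sqrt{mN}$, up to a constant. On the broadcast network, the whole bound is less than $14\alpha C^2m$.

If Assumption 3 fails, put $\eta=\max_i\alpha_i\gamma_i$ and apply the proposition to the functions $(\alpha_i\gamma_i/\eta)f_i$ with stepsizes $\eta/\gamma_i$. The iterates are unchanged, and returning to $f$ adds at most $mCR(1-\min_i\alpha_i\gamma_i/\eta)$.

### B. Lower Estimate up to an Exponential Horizon

*Proposition 2:* There is an absolute constant $c>0$ with the following property. Consider the broadcast network with $\alpha Cm\le R$, and let $m\le t\le e^{cm}$. With probability at least $1-1/t$, there are a problem in $\mathbb R^{m+1}$ satisfying Assumption 1 and a common initial point such that, for every choice of subgradients,
$$f(x)-f^*\ge c\,\alpha C^2m\sqrt{\frac m{\ln t}}$$
for all $x$ in the convex hull of $\{x_{i,k}:1\le i\le m,\ 0\le k\le t\}$.

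In the example, coordinate $i$ of the iterates becomes very negative shortly before agent $i$ speaks. This hides a descent direction from that agent just when its subgradients matter. The speakers also steer the iterates so that the same happens to later speakers.

We first describe the required properties of the schedule. Let
$$B=\lfloor m/1000\rfloor,\qquad w=\lceil2000\ln t\rceil .$$
By taking $c$ small, we may assume that $B/w$ exceeds any prescribed absolute constant, in particular $100$.

Block $j$ consists of the times $(j-1)w<k\le jw$. Blocks $j$ and $j'$ are *distant* if $|j-j'|w\ge3B$. A time $k$ is *isolated* if $I_l\ne I_k$ whenever $0<|l-k|\le4B$. Define $q_j,u_j\in\mathbb R^m$ by
$$[q_j]_i=\max_{k:\,I_k=i}\Big(1-\frac{|k-jw|}B\Big)_+,\qquad u_j=q_j-\frac{\mathbb 1^Tq_j}m\,\mathbb 1 .$$

*Lemma 3:* With probability at least $1-1/t$, the following hold for all $|j|,|j'|\le t$.

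(a) Block $j$ contains at least $w/2$ isolated times.

(b) If $j,j'$ are distant, at most $w/20$ times $k$ in block $j'$ have $[q_j]_{I_k}>0$.

(c) If $j,j'$ are distant, then $|u_j^Tu_{j'}|\le\sqrt{Bw}$ and $|(u_j-u_{j-1})^Tu_{j'}|\le(w/B)\sqrt{Bw}$.

*Proof:* For (a), condition on the speakers outside the block and reveal those inside in order. Call a time a repeat if its speaker occurred earlier in the block, or occurs outside the block within distance $4B$ of it. Each time is a repeat with conditional probability at most $(8B+w)/m\le0.01$. There are at most twice as many non-isolated times as repeats. So (a) fails with probability at most $e^{-2(0.24)^2w}$.

For (b), the vector $q_j$ is independent of block $j'$ and has at most $2B\le0.002m$ nonzero entries. So (b) fails with probability at most $e^{-2(0.048)^2w}$.

For (c), condition on $u_{j'}$, which is independent of $(q_{j-1},q_j)$. Since $\mathbb 1^Tu_{j'}=0$, the two inner products equal $q_j^Tu_{j'}$ and $(q_j-q_{j-1})^Tu_{j'}$. Both have mean zero by symmetry, and both depend on at most $3B$ speakers. Changing one speaker affects only two coordinates. Moreover, $\|u_{j'}\|_\infty\le1$, and $\|q_j-q_{j-1}\|_\infty\le w/B$ always holds. The bounded differences are therefore at most $2$ and $4w/B$, respectively, and each inequality fails with probability at most $2e^{-w/24}$.

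Each of these $O(t^2)$ events has probability at most $2t^{-9}$, and a union bound finishes the proof. ■

*Proof of Proposition 2:* Fix a schedule as in Lemma 3. We construct an example with stepsize $1$, subgradient bound $2$, and $X$ the ball of radius $m$ about the origin. The coordinates are numbered $0,\dots,m$, and vectors of $\mathbb R^m$ are given zeroth coordinate $0$.

*Step 1: Target points.* Let $1\le j\le\lceil t/w\rceil$. By Lemma 3(a), at least $0.4B$ isolated times lie within $B/2$ of $jw$. Their speakers are distinct, and the corresponding entries of $u_j$ are at least $0.49$. Together with the definition of $q_j$, this gives
$$B/11\le\|u_j\|^2\le2B,\qquad\|u_j-u_{j-1}\|\le w\sqrt{3/B},\qquad\|u_j-u_{j-1}\|_\infty\le2w/B.$$

Let $b=c_1\sqrt{B/w}$, where $c_1$ is a small absolute constant, and set
$$b_j=\frac{b\sqrt{2B}}{\|u_j\|}\in[b,5b],\qquad p_j=-b_ju_j .$$
All the $p_j$ have the same norm. For $j\ge2$, we have $|b_j-b_{j-1}|\le27bw/B$ and
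$$p_{j-1}-p_j=b_{j-1}(u_j-u_{j-1})+(b_j-b_{j-1})u_j .$$
This difference has norm at most $Kc_1\sqrt w$ and entries at most $Kc_1$ in absolute value. By Lemma 3(c), its inner product with a distant $p_{j'}$ is at most $Kc_1bw$ in absolute value. We fix $c_1$ so small that
$$\|p_{j-1}-p_j\|\le\sqrt w,\qquad\|p_{j-1}-p_j\|_\infty\le1,\qquad|(p_{j-1}-p_j)^Tp_{j'}|\le\frac{bw}{200},\tag{13}$$
the last inequality being for distant $j,j'$. We then take $c$ so small that $b\ge10^4$.

*Step 2: The functions.* For $2\le j\le\lceil t/w\rceil$, let $F_j$ be the set of speakers at the isolated times of block $j$. Put
$$h_j=\frac1{|F_j|}\Big(p_{j-1}-p_j-\sum_{i\in F_j}e_i\Big).$$
Then $\sum_{i\in F_j}(e_i+h_j)=p_{j-1}-p_j$, $\|h_j\|\le4/\sqrt w$, and $\|h_j\|_\infty\le4/w$. Define
$$f_i(x)=\max\Big\{-\frac b2,\ \ [x]_i+[x]_0+\frac b4,\ \ \max_{j:\,i\in F_j}(e_i+h_j)^Tx\Big\}.\tag{14}$$
These functions are convex, with subgradients of norm at most $2$.

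For $k$ in block $j$, let $\hat g_k=e_{I_k}+h_j$ if $k$ is isolated and $j\ge2$, and let $\hat g_k=0$ otherwise. Let
$$\mathcal N_j=\{x:\|x-p_j\|\le15\sqrt w,\ \|x-p_j\|_\infty\le15\}\subset X.$$
We claim that
$$\partial f_{I_k}(x)=\{\hat g_k\}\qquad\text{for $k$ in block $j$ and }x\in\mathcal N_j.\tag{15}$$

On $\mathcal N_j$, each affine piece in (14) differs from its value at $p_j$ by at most $75\le0.01b$. So we compare the pieces at $p_j$, with $i=I_k$. Every speaker of block $j$ has entry at least $0.99$ in $q_j$.

- Since $[p_j]_i\le-0.98b$, the second piece is at most $-0.73b$.
- Consider a piece $(e_i+h_{j'})^Tx$ arising from an isolated time $k'\ne k$. Then $|k'-k|>4B$, so $j$ and $j'$ are distant. By Lemma 3(a)–(b), the average of $q_j$ over $F_{j'}$ is at most $0.1$. By (13), the piece is at most $-b_j(0.99-0.1)+0.01b\le-0.88b$.
- If $k$ is isolated and $j\ge2$, there is one more piece, $(e_i+h_j)^Tx$. Since $\|p_{j-1}\|=\|p_j\|$, we have $(p_{j-1}-p_j)^Tp_j=-\frac12\|p_{j-1}-p_j\|^2\ge-w/2$. So this piece is at least $-0.01b_j-1\ge-0.06b$.

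Thus the last piece is the unique maximum when it exists. Otherwise the constant $-b/2$ is the unique maximum. This proves (15).

*Step 3: The trajectory.* Start all agents at $p_1$. We follow the recursion without projection and show that it stays in $X$. Define $y_0=p_1$, $G_{i,0}=0$, and
$$G_{i,k}=\tfrac12G_{i,k-1}+\chi_{i,k}g_{i,k},\qquad y_k=y_{k-1}-\tfrac12G_{I_k,k-1}.$$
By (5) and induction, $x_{i,k}=y_k-G_{i,k}$, $v_{i,k}=y_k-\frac12G_{i,k-1}$, and $\|G_{i,k}\|\le4$. Also,
$$y_k=y_{k-1}-\sum_{s=1}^{k-1}2^{-s}\chi_{I_k,k-s}\,g_{I_k,k-s}.\tag{16}$$

We compare this with the ideal sequence $\hat y_0=p_1$, $\hat y_k=\hat y_{k-1}-\hat g_k$, which satisfies $\hat y_{jw}=p_j$. Any partial sum of the $\hat g_k$ within a block has norm at most $5\sqrt w$ and entries at most $5$ in absolute value. Hence, for $l$ in block $j-1$ or $j$, the ball of radius $5$ about $\hat y_l$ lies in $\mathcal N_j$.

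We prove by induction that
$$\|y_k-\hat y_k\|\le4k2^{-w}\le1\qquad\text{for }k\le t.$$
Let $k$ lie in block $j$. For $\max\{1,k-w\}\le l<k$, the induction hypothesis gives $v_{I_k,l}\in\mathcal N_j$, so $g_{I_k,l}=\hat g_k$ by (15). If $\hat g_k\ne0$, then $k>w$ and $k$ is isolated, so $\chi_{I_k,l}=1$ for all these $l$. In either case, the terms with $s\le w$ in (16) sum to $(1-2^{-w})\hat g_k$. The remaining terms have total norm at most $2\cdot2^{-w}$. This completes the induction.

In particular, every iterate up to time $t$ lies in some $\mathcal N_j$, and the projection is never active.

*Step 4: The error.* The entries of $p_j$ sum to zero. Using the second piece of (14), we get on every $\mathcal N_j$
$$f(x)\ge\sum_{i=1}^m[x]_i+m[x]_0+\frac{mb}4\ge m\Big(\frac b4-30\Big)\ge\frac{mb}5 .$$
The middle expression is affine, so the bound extends to the convex hull of the iterates. On the other hand, $f^*\le f(-\frac b4e_0)=0$.

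Rescaling with $\kappa=\alpha C/2$ gives subgradient bound $C$, diameter $\alpha Cm\le R$, and error at least $\alpha C^2mb/20$. Since $b$ is of order $\sqrt{m/\ln t}$, the proposition follows. ■

For every fixed constant $K_1$, the bound $\mathcal E_t\le K_1\alpha C^2m$ therefore fails with high probability at horizons exponential in $m$. The cause is the randomness of the weights. The deterministic schedule $W_k\equiv\bar W$ has the same mean and the same $\lambda$, and for it the proof of (9) applies to every run.

### C. Upper Estimate at a Finite Horizon

*Proposition 3:* On the broadcast network, for every $t\ge m$, with probability at least $1-1/t$,
$$\mathcal E_t\le Km\Big(\frac{R^2}{\alpha t}+CR\sqrt{\frac{m\ln t}t}+\alpha C^2\sqrt m\,\ln^2t\Big).$$

Put $\ell=\ln t$ and $\Lambda=\lceil K_0m\ell\rceil$, where $K_0$ is a large absolute constant. We may assume $t\ge\Lambda$, since otherwise the claim follows from $\mathcal E_t\le mCR$.

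Let $\theta_{i,k}=[\pi_k]_i\chi_{i,k}$. Its mean does not depend on $i$ or $k$. Put $\tilde\theta_{i,k}=\theta_{i,k}-\mathsf E\theta_{i,k}$ for $1\le k\le t$, and $\tilde\theta_{i,k}=0$ otherwise. In this subsection, $B$ ranges over the powers of two not exceeding $t/\Lambda$, and $B_0$ is the largest of them.

*Lemma 4:* With probability at least $1-1/t$, the following hold.

(a) For each $i$, the sum of $\theta_{i,k}$ over any $\Lambda$ consecutive times in $[1,t]$ lies between $\Lambda/(24m)$ and $5\Lambda/m$.

(b) For all vectors $g_1,\dots,g_m$ of norm at most $3$, in any dimension, the sequence $\xi_k=\sum_i\tilde\theta_{i,k}g_i$ satisfies
$$\sum_{k\in\mathbb Z}\Big\|\sum_{s=1}^B\xi_{k+s}\Big\|^2\le KtB\qquad\text{for every }B.$$

*Proof:* The sum in (a) is at most $1$ plus the number of times that agent $i$ speaks in an interval of length $2\Lambda$. It is at least half the number of even $k$ in the original interval with $I_{k+1}=i\ne I_k$. These two counts are binomial, with means $2\Lambda/m$ and at least $\Lambda/(6m)$. Chernoff's bound and a union bound give (a) when $K_0$ is large.

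For (b), first take scalars $g_i\in\{\pm1\}$. Changing $I_l$ changes $\sum_kc_k\xi_k$ by at most $2\sum_{s\ge0}2^{-s}|c_{l-s}|$. The squares of these numbers sum to at most $16\sum_kc_k^2$.

Fix a residue of $k$ modulo $B$. The corresponding block sums form a vector of dimension at most $t/B+2$, which is subgaussian with $\sigma^2=4B$. Except with probability $e^{-m}t^{-5}$, its squared norm is at most $KB(t/B+m+\ell)\le Kt$. Take a union bound over the signs, residues and values of $B$, and sum over the $B$ residues. The $\pi/2$ theorem extends the result from signs to vectors. ■

*Proof of Proposition 3:* Rescale so that $\alpha=C=1$. Fix a schedule as in Lemma 4, and any run. Let $y_k=\bar x_k$ for $0\le k\le t$. Extend this sequence by $y_k=x^*$ for $k<0$ and $y_k=y_t$ for $k>t$.

*Step 1: An iterate relation.* For $1\le k\le t$, we have $y_{k-1}-y_k=\sum_i[\pi_k]_id_{i,k}$, so $\|y_k-y_{k-1}\|\le1$. By (7), for $y\in X$,
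$$2d_{i,k}^T(v_{i,k}-y)\ge2\chi_{i,k}\big(f_i(v_{i,k})-f_i(y)\big)-1 .$$
By (8), $\|v_{i,k}-y_k\|\le r_k+1$. Replacing $v_{i,k}$ by $y_k$ and averaging with the weights $\pi_k$ gives
$$\|y_k-y\|^2\le\|y_{k-1}-y\|^2-2\sum_i\theta_{i,k}\big(f_i(y_k)-f_i(y)\big)+6r_k .$$

Choose $g_i^*\in\partial f_i(x^*)$ whose mean $\bar g^*$ satisfies $(\bar g^*)^T(x-x^*)\ge0$ on $X$. Put $g_i=g_i^*-\bar g^*$ and
$$\phi_i(x)=f_i(x)-f_i(x^*)-g_i^T(x-x^*).$$
On $X$, the $\phi_i$ are convex, nonnegative and $3$-Lipschitz, and they sum to $f-f^*$. Since $\sum_ig_i=0$, the preceding relation becomes
$$\|y_k-y\|^2\le\|y_{k-1}-y\|^2-2\sum_i\theta_{i,k}\big(\phi_i(y_k)-\phi_i(y)\big)-2\xi_k^T(y_k-y)+6r_k .\tag{17}$$

*Step 2: Decomposition over time scales.* Define
$$D^2=\max_B\frac1{tB}\sum_{k\in\mathbb Z}\|y_{k+B}-y_k\|^2,\qquad\Gamma=1+\ell D+R\sqrt{\Lambda/t},\qquad y_k^B=\frac1B\sum_{s=1}^By_{k-s}.$$
For any sequence $\xi$ as in Lemma 4(b),
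$$\sum_k\xi_k^T\big(y_k^B-y_k^{2B}\big)=\frac1{2B}\sum_k\Big(\sum_{s=1}^B\xi_{k+s}\Big)^T(y_k-y_{k-B}).$$
By Cauchy–Schwarz, this is at most $KtD$ in absolute value. In the same way, $|\sum_k\xi_k^T(y_k^{B_0}-y)|\le KtR/\sqrt{B_0}$ for $y\in X$. Also, $|\sum_k\xi_k^T(y_k-y_k^1)|\le Kt$. There are $O(\ell)$ scales, so for every $B$ and every $y\in X$,
$$\Big|\sum_k\xi_k^T(y_k-y_k^B)\Big|+\Big|\sum_k\xi_k^T(y_k-y)\Big|\le Kt\Gamma .\tag{18}$$

*Step 3: A bound on $D$.* Let $E=\frac1t\sum_{k=1}^t\sum_i\theta_{i,k}\phi_i(y_k)$. Summing (17) with $y=x^*$, and using $\sum_{k=1}^tr_k\le4t+R$, gives
$$E\le K(R^2/t+\Gamma).\tag{19}$$
Over $\Lambda$ steps, $\phi_i(y_k)$ varies by at most $3\Lambda$. Cover $[1,t]$ by intervals of length $\Lambda$, using each time at most twice. The lower bound in Lemma 4(a) then gives
$$\frac1{mt}\sum_{k=0}^t\sum_i\phi_i(y_k)\le K(E+\Lambda).\tag{20}$$

For $B\le\Lambda$, the ratio in the definition of $D^2$ is at most $\Lambda+R^2/t$.

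For $B>\Lambda$ and $-B\le k<t$, sum (17) over the times $l\in(k,k+B]\cap[1,t]$, with comparison point $y_k$. Drop the terms $-\phi_i(y_l)$ and use the upper bound in Lemma 4(a). This gives
$$\|y_{k+B}-y_k\|^2\le R^2\,1_{\{k<0\}}+\frac{KB}m\sum_i\phi_i(y_k)+\sum_l\big(6r_l-2\xi_l^T(y_l-y_k)\big).$$
Here $\phi_i(y_k)=0$ for $k<0$. When we sum over $k$, the last inner products add up to $-2B\sum_l\xi_l^T(y_l-y_l^B)$. Hence (18)–(20) yield
$$D^2\le K(\Lambda+R^2/t+\Gamma)\le K(\Lambda+R^2/t+\ell D).$$
It follows that $D\le K(\sqrt\Lambda+R/\sqrt t+\ell)$, and therefore
$$E+\Gamma\le K\Big(\frac{R^2}t+R\sqrt{\frac{m\ell}t}+\sqrt m\,\ell^2\Big).\tag{21}$$

*Step 4: The averaged iterate.* Let $p=\frac1t\sum_{k=1}^ty_k$, and choose $g_i'\in\partial\phi_i(p)$. By convexity,
$$tE\ge\sum_{i,k}\theta_{i,k}\phi_i(p)+\sum_{i,k}\theta_{i,k}(g_i')^T(y_k-p).$$
By Lemma 4(a), the first sum is at least $t(f(p)-f^*)/(48m)$. In the second sum we may replace $\theta$ by $\tilde\theta$, because $\sum_{k=1}^t(y_k-p)=0$. It is then at least $-Kt\Gamma$ by (18).

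Thus $f(p)-f^*\le Km(E+\Gamma)$. Finally, (8) gives $\|z_{i,t}-p\|\le4+3R/t$. Combining this with (21) and undoing the rescaling proves the proposition. ■

Suppose that $\alpha Cm\le R$ and $(R/\alpha C)^2\le t\le e^{cm}$. Propositions 2 and 3 together show that, with probability at least $1-2/t$,
$$\frac{c\,m^{3/2}}{\sqrt{\ln t}}\le\frac{\mathcal E_t}{\alpha C^2}\le Km^{3/2}\ln^2t .$$
In this range, $\mathcal E_t=\alpha C^2m^{3/2+o(1)}$ as $m\to\infty$ whenever $t$ is polynomial in $m$.

## VI. Conclusion

With exact subgradients, the asymptotic bound of [16] for averaged iterates survives, in order, when the problem depends on the entire schedule. At finite horizons, double stochasticity in expectation has a cost. On the broadcast network, the error scales at most as $\alpha m$ both for each fixed problem and in the uniform limit. The uniform error nevertheless scales as $\alpha m^{3/2}$, up to logarithms, on polynomial horizons beyond the transient, and it needs exponential time to fall to order $\alpha m$.

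Our estimates do not determine the exact dependence on $\ln t$. We have also not treated noisy subgradients or the distance bounds for strongly convex functions.
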